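# How much smoothing does a residual bootstrap test need when the errors have no smooth density?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare the error distributions of two homoscedastic nonparametric regression models by the Kolmogorov–Smirnov distance between smooth empirical distribution functions of Nadaraya–Watson residuals. Critical values come from the classical residual bootstrap, and the errors need only a fifth moment. Let the regression bandwidth satisfy $n^{-1/3}\ll h\ll n^{-1/4}$, let $b\to0$ be the bandwidth that smooths the residuals, and let the two effective sample sizes be asymptotically unequal. We show that the test has its nominal asymptotic level for every error distribution if and only if $nh^2b^2\to\infty$. For errors with an atom, the level tends to zero if $(nh)^{-1/2}\ll b\ll(\sqrt n\,h)^{-1}$. It tends to one if $b\ll(nh)^{-1/2}$, in particular without smoothing. A modified test, which gives each residual its own bandwidth, is valid for every error distribution if and only if $nhb^2\to\infty$.

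AMS Classification: 62G09, 62G08, 62G10

Keywords and Phrases: bootstrap failure, discrete errors, error distribution, kernel smoothing, two-sample problem

## 1 Introduction

Consider two independent samples from the regression models

$$Y_{ki}=m_k(X_{ki})+\varepsilon_{ki},\qquad i=1,\dots,n_k,\quad k=1,2,\tag{1.1}$$

with univariate covariates and centered errors that are independent of the covariates and have distribution functions $F_k$. Put $n=n_1+n_2$. Let $\hat F_k$ be the empirical distribution function of the residuals $\hat\varepsilon_{ki}=Y_{ki}-\hat m_k(X_{ki})$, where $\hat m_k$ is a kernel estimator with bandwidth of order $h$. The smooth version of $\hat F_k$ is

$$\overline F_k(y)=\frac1{n_k}\sum_{i=1}^{n_k}L\Big(\frac{y-\hat\varepsilon_{ki}}b\Big),\tag{1.2}$$

where $L$ is a distribution function. For $b=0$ we set $\overline F_k=\hat F_k$. The hypothesis $H_0:F_1=F_2$ can be tested with $T=\sup_y|\overline F_1(y)-\overline F_2(y)|$.

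The limit theory for $\hat F_k$ is due to Akritas and Van Keilegom (2001), and that for $\overline F_k$ to Müller, Schick and Wefelmeyer (2004). Neumeyer (2006) proved that the classical residual bootstrap is consistent for $\overline F_k$ and applied it to $T$. Neumeyer (2009) treated $\hat F_k$ by smoothing the resampling distribution instead; see also Pardo-Fernández (2007). Neumeyer and Van Keilegom (2019) then showed that neither kind of smoothing is needed. All of these results assume a smooth error density, and under that assumption the bandwidth $b$ appears to be dispensable.

We ask what $b$ achieves when this assumption is dropped. Under the conditions of section 2, and if $n_1h_1$ and $n_2h_2$ are asymptotically unequal ($h_k$ being the bandwidth of $\hat m_k$), the answer for errors with an atom is as follows.

| smoothing bandwidth | limiting level of the nominal $\alpha$-test |
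|---|---|
| $0\le b\ll(nh)^{-1/2}$ | $1$ |
| $(nh)^{-1/2}\ll b\ll(\sqrt n\,h)^{-1}$ | $0$ |
| $b\gg(\sqrt n\,h)^{-1}$ | $\alpha$ |

The last line holds uniformly over all error distributions with variance bounded below and fifth moment bounded above. The middle line also holds for exponential and uniform errors. So does the first line, for uniform designs and under an explicit inequality. All bandwidths admitted by Neumeyer (2006) belong to the middle line. The unsmoothed statistic belongs to the first, whether or not the resampling distribution is smoothed. We also construct a modified test that is uniformly valid as soon as $b\gg(nh)^{-1/2}$.

The reason for these effects is that estimating $m_k$ already blurs the errors, by almost Gaussian noise of size $(nh)^{-1/2}$. The bias caused by such noise is known for smooth densities. See Mammen (1996) for high-dimensional linear models, and Okui and Yanagi (2020) and Jochmans and Weidner (2019) for independent noisy measurements. The last authors also give bias corrections.

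Two lines of work dispense with smooth densities. Bücher, Segers and Volgushev (2014) allow density jumps in linear models, where the blur is only of order $n^{-1/2}$. Statistics based on characteristic functions with a fixed weight, as in Rivas-Martínez, Jiménez-Gamero and Moreno-Rebollo (2019), correspond to a bandwidth that does not shrink. We know of no earlier result on the level of these bootstrap tests for arbitrary errors and $b\to0$.

Section 2 gives an expansion of $\overline F_k$ that needs no density. Section 3 treats the bootstrap and section 4 the modified test. All proofs are in the appendix.

## 2 Assumptions and first results

We use the Nadaraya–Watson estimator

$$\hat m_k(X_{ki})=\sum_jw_{kij}Y_{kj},\qquad w_{kij}=\frac{K((X_{kj}-X_{ki})/h_k)}{\sum_lK((X_{kl}-X_{ki})/h_k)}.$$

The following conditions are in force throughout.

**A2.1** $n_k/n\to p_k\in(0,1)$. The $X_{ki}$ are i.i.d. with a positive Lipschitz density $f_{X_k}$ on $[0,1]$, and $m_k$ has a Lipschitz derivative.

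**A2.2** The $\varepsilon_{ki}$ are i.i.d., and for some $M$ their law $F_k$ lies in the class $\mathcal F_M$ of laws with mean zero, variance at least $1/M$ and fifth absolute moment at most $M$. We write $\sigma_k^2$ for the variance.

**A2.3** $K$ is a symmetric Lipschitz density vanishing outside $[-1,1]$. The bandwidths are $h_k=c_kh$ with constants $c_k>0$, where $nh^4\to0$ and $nh^3\to\infty$.

**A2.4** $L$ has a symmetric, four times continuously differentiable density $\ell$ with $|\ell^{(r)}(u)|\le C(1+|u|)^{-2}$ for $r=0,\dots,4$. Further, $0\le b\to0$.

Unless it is called fixed, $F_k$ may vary with $n$ inside $\mathcal F_M$, so that the results are uniform over this class. We write $\|\cdot\|$ for the supremum norm, $\ell_b=\ell(\cdot/b)/b$, and $G_b=G*\ell_b$ for a distribution function $G$. Put

$$s=(nh)^{-1/2},\qquad a_k=\frac{\int K^2}{p_kc_k},\qquad \kappa=1+\frac{\int(K-K*K)^2}{\int K^2}>1 .$$

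Note that $a_1\ne a_2$ means that $n_1h_1/(n_2h_2)$ does not tend to one.

Smoothness of the error law is replaced by its concentration function $Q_G(b)=\sup_yG([y-b,y+b])$. Let

$$\Lambda(G,b)=1+Q_G(b)/b,\qquad \Lambda_k=\Lambda(F_k,b).$$

This quantity stays bounded if $G$ has a bounded density, and has order $1/b$ if $G$ has an atom. Finally, define

$$Z_k(y)=\frac1{n_k}\sum_{i=1}^{n_k}\Big\{L\Big(\frac{y-\varepsilon_{ki}}b\Big)-F_{k,b}(y)+F_{k,b}'(y)\,\varepsilon_{ki}\Big\}.\tag{2.1}$$

**Theorem 2.1** *Assume A2.1–4 and $nhb^2\to\infty$. Then $\|Z_k\|=O_P(\Lambda_kn^{-1/2})$ and, in supremum norm,*

$$\overline F_k-F_{k,b}=Z_k+\tfrac12a_k\sigma_k^2s^2F_{k,b}''+o_P\big(\Lambda_k(n^{-1/2}+s^2/b)\big).$$

For a smooth density the second term is $O(s^2)$ and hence negligible. At an atom or a density jump it has the order $\Lambda_ks^2/b$, which exceeds that of $Z_k$ when $nh^2b^2\to0$.

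## 3 Residual bootstrap

Center the residuals within each sample, and let $\tilde F$ be the empirical distribution function of all $n$ centered residuals $\tilde\varepsilon_{ki}$. Draw the $\varepsilon^*_{ki}$ independently from $\tilde F$ and set

$$Y^*_{ki}=\hat m_k(X_{ki})+\varepsilon^*_{ki}.\tag{3.1}$$

Compute $\hat F_k^*$, $\overline F_k^*$ and $T^*$ from the pairs $(X_{ki},Y^*_{ki})$, with unchanged kernels and bandwidths. For $\alpha\in(0,1)$, the test rejects if $T$ exceeds the conditional $(1-\alpha)$-quantile of $T^*$. This is the homoscedastic form of the test in section 5.2 of Neumeyer (2006).

Under $H_0$ we write $F,\sigma^2,\Lambda$ without index, and $\pi_n(F)$ for the rejection probability. Let $Z_k^*$ be (2.1) with $\varepsilon^*_{ki}$ and $\tilde F$ in place of $\varepsilon_{ki}$ and $F_k$. Stochastic orders refer to the joint law of the data and the resample.

**Theorem 3.1** *Assume A2.1–4, $H_0$ and $nhb^2\to\infty$. Then $\|Z_k^*\|=O_P(\Lambda n^{-1/2})$ and*

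$$\overline F_k^*-\tilde F_b=Z_k^*+\tfrac12\kappa\, a_k\sigma^2s^2F_b''+o_P\big(\Lambda(n^{-1/2}+s^2/b)\big).$$

Thus the bootstrap inflates the drift by the factor $\kappa$. The excess comes from smoothing the noisy curve $\hat m_k$ a second time. The same noise is the reason for oversmoothed pilot estimates in Härdle and Marron (1991).

We say that $F$ *has a density jump* if it has a density $f$ of bounded variation and the signed measure $df$ has an atom. Exponential and uniform laws are examples. Our main result follows.

**Theorem 3.2** *Assume A2.1–4 and $H_0$.*

**(i)** *If $nh^2b^2\to\infty$, then $\sup_{F\in\mathcal F_M}|\pi_n(F)-\alpha|\to0$.*

**(ii)** *Let $a_1\neq a_2$, $nhb^2\to\infty$ and $nh^2b^2\to0$. Then $\pi_n(F)\to0$ for every fixed $F$ with an atom or a density jump.*

**(iii)** *Let $a_1\ne a_2$ and $nhb^2\to0$, where $b=0$ is allowed. Then $\pi_n(F)\to1$ for every fixed $F$ with an atom. The same holds for every fixed $F$ with a density jump, provided that both designs are uniform and*

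$$\sum_{k=1}^2p_k\big|\sqrt{a_k+\kappa a_1}-\sqrt{a_k+\kappa a_2}\big|<\big|\sqrt{a_1}-\sqrt{a_2}\big|.\tag{3.2}$$

*Part (iii) remains true for the smooth residual bootstrap, in which each $\varepsilon_{ki}^*$ is perturbed by an independent variable with a centered nonrandom law $J_n$ whose fifth absolute moment tends to zero.*

**Corollary 3.3** *Assume A2.1, A2.3, A2.4 and $a_1\ne a_2$. Then $\pi_n(F)\to\alpha$ for every fixed $F\in\bigcup_M\mathcal F_M$ if and only if $nh^2b^2\to\infty$.*

**Remark 3.4** The conditions of Neumeyer (2006) imply $nh^3\to\infty$, $nb^3\to\infty$, $nh^4\to0$ and $nb^4\to0$. Hence $nhb^2\to\infty$ and $nh^2b^2\to0$, which is the range of part (ii). In the situation of (ii), the power against any contiguous sequence of alternatives also tends to zero.

**Remark 3.5** Condition (3.2) is mild. With $r=\max(a_1/a_2,a_2/a_1)>1$, it follows from

$$\kappa(\sqrt r+1)<\sqrt{1+\kappa r}+\sqrt{1+\kappa}.$$

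The right side minus the left side decreases in $r$ and in $\kappa$, and it is positive at $r=49$, $\kappa=1.1$. The Epanechnikov kernel has $\kappa\approx1.07$. With this kernel, uniform designs, $h_1=h_2$, $n_2=2n_1$ and exponential errors, the unsmoothed test therefore rejects a true hypothesis with probability tending to one.

## 4 Extension to smaller bandwidths

The $i$th residual of sample $k$ already carries noise with variance $\sigma_k^2v_{ki}$, where $v_{ki}=\sum_{j\ne i}w_{kij}^2$. We let the kernel supply only the variance that is still missing. Subtracting a noise variance from a Gaussian kernel is a familiar device for normal measurement errors; see Stefanski (1989). Here the noise is only approximately normal, and it is built from the errors themselves.

In this section $L=\Phi$ is the standard normal distribution function. With $\hat\sigma_k^2=n_k^{-1}\sum_i\hat\varepsilon_{ki}^2$, define

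$$\check F_k(y)=\frac1{n_k}\sum_{i=1}^{n_k}\Phi\Big(\frac{y-\hat\varepsilon_{ki}}{b_{ki}}\Big),\qquad b_{ki}^2=\max\{b^2-\hat\sigma_k^2v_{ki},\,b^2/4\}.$$

Let $\check T=\|\check F_1-\check F_2\|$. Its bootstrap version $\check T^*$ is the same statistic computed from the pairs $(X_{ki},\varepsilon_{ki}^*)$, so the term $\hat m_k$ in (3.1) is omitted. We reject if $\check T$ exceeds the conditional $(1-\alpha)$-quantile of $\check T^*$.

**Theorem 4.1** *Assume A2.1–4 with $L=\Phi$. If $nhb^2\to\infty$, then:*

**(i)** *$\check F_k-F_{k,b}=Z_k+o_P(\Lambda_kn^{-1/2})$ in supremum norm.*

**(ii)** *Under $H_0$, the rejection probability tends to $\alpha$ uniformly over $\mathcal F_M$.*

**(iii)** *The power tends to one whenever $\sqrt n\,\|F_{1,b}-F_{2,b}\|/(\Lambda_1+\Lambda_2)\to\infty$. This includes every fixed alternative.*

*Conversely, if $a_1\ne a_2$ and $nhb^2\not\to\infty$, there is a two-point law for which the rejection probability under $H_0$ has upper limit one.*

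The modification lowers the threshold for $b$ by the factor $\sqrt h$. It covers all bandwidths of Remark 3.4.

## A Proofs

### A.1 Preliminaries

By A2.3 we have $n^{-1/2}=o(s)$, $s=o(h)$ and $\sqrt n\,s^{7/4}\to0$. The conditions $nhb^2\to\infty$ and $nh^2b^2\to\infty$ mean $b/s\to\infty$ and $s^2/b=o(n^{-1/2})$, respectively.

When only one sample is involved we drop the index $k$. We write $N=n_k$, $W=(w_{ij})$ and

$$d_j=\sum_{i\ne j}w_{ij},\qquad u_i=\sum_j\big((W-W^2)_{ij}\big)^2,\qquad A_i=\frac{a_k}{f_{X_k}(X_i)},\qquad \beta^0=(I-W)(m(X_i))_i .$$

**Lemma A.1** *There are a constant $C_0$ and a sequence $\epsilon_n\to0$ such that, with probability tending to one:*

(a) *$0\le w_{ij}\le C_0s^2$, $\sum_jw_{ij}=1$, $\sum_iw_{ij}\le C_0$ and $v_i\ge s^2/C_0$;*

(b) *$N^{-1}\sum_j(d_j-1)^2\le\epsilon_n^2$;*

(c) *$N^{-1}\sum_i\{|v_i/s^2-A_i|+|u_i/s^2-(\kappa-1)A_i|\}\le\epsilon_n$, and the empirical distribution function of the $X_i$ is uniformly within $\epsilon_n$ of its limit;*

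(d) *both $\beta=\beta^0$ and $\beta=W\beta^0$ satisfy $N^{-1}\sum|\beta_i|\le\epsilon_nn^{-1/2}$ and $N^{-1}\sum\beta_i^2\le s^2$.*

**Proof.** By the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality,

$$\frac1{Nh_k}\sum_j\chi\Big(\frac{X_j-x}{h_k}\Big)=\int\chi(u)f_{X_k}(x+h_ku)\,du+o_P(1),$$

uniformly in $x$ and in functions $\chi$ with bounded supremum and total variation. Taking for $\chi$ the kernel and the indicator of $[-1,1]$ gives (a). The lower bound on $v_i$ uses the Cauchy–Schwarz inequality.

Call $i$ interior if $X_i\in[3h_k,1-3h_k]$. The other indices form a fraction $O_P(h)$. Uniformly over interior $i$ and all $j$, the numbers $w_{ij}$ and $w_{ji}$, multiplied by $Nh_kf_{X_k}(X_i)$, equal $K((X_j-X_i)/h_k)+o_P(1)$. The same holds for $(W^2)_{ij}$ with $K*K$ in place of $K$. These entries vanish unless $|X_j-X_i|\le2h_k$. Summation over $j$ gives (b) and (c).

We always have $|\beta^0_i|\le Ch$. For interior $i$,

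$$|\beta_i^0|\le Ch^2+Ch\,\Big|\frac1{Nh_k}\sum_j\chi\Big(\frac{X_j-X_i}{h_k}\Big)\Big|,\qquad\chi(u)=uK(u).$$

Given $X_i$, the last average has mean $O(h)$ and variance $O(s^2)$. Hence $N^{-1}\sum|\beta^0_i|=O_P(h^2)=o_P(n^{-1/2})$ and $N^{-1}\sum(\beta^0_i)^2=O_P(h^3)=o_P(s^2)$. By (a), $W$ is bounded in every $\ell^p$-norm, and (d) follows. □

From now on we condition on designs satisfying (a)–(d), and we take $\epsilon_n\ge\sqrt n\,s^{7/4}$. Note that $N^{-1}\sum A_i\to a_k$.

Call a twice continuously differentiable function $\psi$ *admissible* if $\psi,\psi',\psi''$ are $O((1+|u|)^{-2})$. In particular $\ell,\ell',\ell''$ are admissible. Put $\Psi(y)=\int_{-\infty}^y\psi$ and, for the moment, $G_b(y)=\int\Psi((y-x)/b)\,dG(x)$. Splitting the line into intervals of length $b$ gives

$$\|G_b^{(r)}\|\le C\Lambda(G,b)\,b^{1-r},\quad r=1,2,3,\qquad\text{and}\qquad \|G_b'\|\ge c\,Q_G(b)/b\ \text{ if }\psi=\ell.\tag{A.1}$$

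Let $\mu$ be a signed measure with total mass zero and finite first moment. Fourier inversion gives

$$\sup_y\Big|\int\Psi\Big(\frac{y-x}b\Big)\mu(dx)\Big|\le\int|\hat\psi(bt)|\,\frac{|\hat\mu(t)|}{|t|}\,dt.\tag{A.2}$$

The function $\hat\psi$ is integrable. So if $\mu$ is random and $E|\hat\mu(t)|\le\delta|t|$ for all $t$, the left side of (A.2) has expectation at most $C\delta/b$.

The next lemma is the main tool. It assumes nothing about $G$ except moments, so it applies to the original sample and to the bootstrap sample alike.

**Lemma A.2** *Let $\psi$ be admissible and $0<b\le1$. Let $e_1,\dots,e_N$ be i.i.d. with law $G$, mean zero and $E|e_1|^5\le M$. Let $\beta,\gamma\in\mathbb R^N$, where $\beta$ satisfies the bounds in (d). Put*

$$r=e-We+\beta+\gamma,\qquad\Delta_i=\sum_{j\ne i}w_{ij}e_j,\qquad\Gamma=N^{-1}\sum_i|\gamma_i/s|^3,$$

$$Z(y)=\frac1N\sum_i\Big\{\Psi\Big(\frac{y-e_i}b\Big)-G_b(y)+G_b'(y)e_i\Big\},\qquad B(y)=\frac1N\sum_iE\,G_b(y+\Delta_i-\gamma_i).$$

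*Then $N^{-1}\sum_i\Psi((y-r_i)/b)=Z(y)+B(y)+R(y)$, where*

$$E\|Z\|\le C\Lambda(G,b)n^{-1/2},\qquad E\|R\|\le C\Lambda(G,b)n^{-1/2}\{(1+\Gamma)s/b+\epsilon_n\}.$$

*The constant $C$ does not depend on $G,b,\beta,\gamma$ or $n$.*

**Proof.** Write $\Lambda=\Lambda(G,b)$. The bound for $Z$ follows from the DKW inequality and (A.1). The Marcinkiewicz–Zygmund inequality gives $E|\Delta_i|^5\le Cs^5$.

*Step 1.* Let $e_i'=(1-w_{ii})e_i$ have law $G^{(i)}$, and put $\rho_i=\beta_i+\gamma_i-\Delta_i$. Then $r_i=e_i'+\rho_i$, and $\rho_i$ is independent of $e_i$. Consider

$$\mu=\frac1N\sum_i\big(\delta_{r_i}-G^{(i)}*\delta_{\rho_i}-\delta_{e_i}+G\big).$$

With $U_i=e^{\mathrm ite_i'}-Ee^{\mathrm ite_i'}$ and $V_i=e^{\mathrm it\rho_i}-1$, we have

$$\hat\mu(t)=\frac1N\sum_iU_iV_i+\frac1N\sum_i\big\{U_i-(e^{\mathrm ite_i}-Ee^{\mathrm ite_i})\big\}.$$

The second sum has independent centered terms with variances at most $Ct^2s^4$. In the first sum, $E|U_iV_i|^2\le4t^2E\rho_i^2$.

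For $i\ne j$, let $V_i^{(j)}$ be $V_i$ with $e_j$ replaced by zero. Since $U_i$ and $U_j$ are centered,

$$\big|E[U_iV_i\overline{U_jV_j}]\big|=\Big|E\big[U_i(V_i-V_i^{(j)})\,\overline{U_j(V_j-V_j^{(i)})}\big]\Big|\le Ct^2w_{ij}w_{ji}.$$

As $\sum_{i,j}w_{ij}w_{ji}\le C_0Ns^2$, it follows that $E|\hat\mu(t)|\le C|t|(1+\Gamma)s\,n^{-1/2}$. By (A.2), up to an error of the size allowed for $R$, the average in the lemma equals

$$\frac1N\sum_i\Big\{\Psi\Big(\frac{y-e_i}b\Big)-G_b(y)\Big\}+\frac1N\sum_iG_b^{(i)}(y-\rho_i).$$

*Step 2.* For $0\le\theta\le1/2$ we have $E|\psi((y-(1-\theta)e_1)/b)|^{4/3}\le CQ_G(b)$. Differentiation in $\theta$ and Hölder's inequality therefore give

$$\|G_b^{(i)}-G_b\|\le Cw_{ii}b^{-1}Q_G(b)^{3/4}\le C\Lambda s^{7/4}(s/b)^{1/4}\le C\Lambda n^{-1/2}\epsilon_n(1+s/b).$$

Removing the $\beta_i$ costs at most $\|G_b'\|\epsilon_nn^{-1/2}$. So we may replace $G_b^{(i)}(y-\rho_i)$ by $G_b(y+\zeta_i)$, where $\zeta_i=\Delta_i-\gamma_i$.

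*Step 3.* Let $k_t(x)=(x-t)_+$ for $t>0$ and $k_t(x)=(t-x)_+$ for $t<0$. Put $\Theta(t)=N^{-1}\sum_ik_t(\zeta_i)$. Taylor's formula gives

$$\frac1N\sum_iG_b(y+\zeta_i)-B(y)=G_b'(y)\frac1N\sum_jd_je_j+\int G_b''(y+t)\{\Theta(t)-E\Theta(t)\}\,dt.$$

By (b), replacing $d_j$ by one costs at most $C\Lambda\epsilon_nn^{-1/2}$ in expectation. This produces the linear part of $Z$.

To bound the integral, replace $e_j$ by an independent copy $e_j^\dagger$. Let $\eta_{ij}$ be the larger of the values of $|\zeta_i|$ before and after this change. The function $k_t$ is 1-Lipschitz and vanishes on $[-|t|,|t|]$. The Efron–Stein inequality, the Cauchy–Schwarz inequality and the bound on the column sums yield

$$\operatorname{Var}\Theta(t)\le\frac{C}{N^2}\sum_{i,j}w_{ij}\,E\big[(e_j-e_j^\dagger)^2I\{\eta_{ij}>|t|\}\big].$$

Since $E\eta_{ij}^5\le C(s+|\gamma_i|)^5$, Hölder's inequality gives

$$\int\Big(1+\frac{t^2}{s^2}\Big)\operatorname{Var}\Theta(t)\,dt\le\frac C{N^2}\sum_{i,j}w_{ij}E\Big[(e_j-e_j^\dagger)^2\Big(\eta_{ij}+\frac{\eta_{ij}^3}{s^2}\Big)\Big]\le\frac{C(1+\Gamma)s}N.$$

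Now $\int(1+t^2/s^2)^{-1}dt=\pi s$. Hence, by the Cauchy–Schwarz inequality,

$$\int(\operatorname{Var}\Theta(t))^{1/2}dt\le C(1+\Gamma)s\,n^{-1/2}.$$

Multiplying by $\|G_b''\|\le C\Lambda/b$ completes the proof. □

Let $\sigma_G^2$ be the variance of $G$. Taylor's formula and (A.1) also give

$$B=G_b-G_b'\,\frac1N\sum_i\gamma_i+\frac{G_b''}2\,\frac1N\sum_i(\sigma_G^2v_i+\gamma_i^2)+O\Big(\frac{\Lambda(G,b)(1+\Gamma)s^3}{b^2}\Big).\tag{A.3}$$

### A.2 Proofs of Theorems 2.1 and 3.1

The residual vector is $\varepsilon-W\varepsilon+\beta^0$. Theorem 2.1 is thus Lemma A.2 with $\psi=\ell$ and $\gamma=0$, combined with (A.3) and Lemma A.1(c).

We next collect some properties of $\tilde F$. By Lemma A.1, the mean of the residuals in each sample is $O_P(n^{-1/2})$, and

$$\frac1N\sum_i(\tilde\varepsilon_i-\varepsilon_i)^2=O_P(s^2),\qquad\frac1N\sum_i|\tilde\varepsilon_i|^5=O_P(1).\tag{A.4}$$

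In particular, under $H_0$ the variance of $\tilde F$ is $\sigma^2+o_P(1)$.

Let $b/s\to\infty$. Apply Lemma A.2 and (A.3) with $\Psi=\ell$ and with $\Psi=\ell'$. In both cases

$$\sup_y\Big|\int\Psi\Big(\frac{y-x}b\Big)d(\hat F_k-F_k)(x)\Big|=O_P\big(\Lambda_k(n^{-1/2}+s^2/b)\big)=o_P(b\Lambda_k).$$

The case $\Psi=\ell$ and (A.1) show that $\Lambda(\hat F_k,b)=O_P(\Lambda_k)$. By (A.1) again, centering the residuals changes these integrals by $O_P(\Lambda_kn^{-1/2})$. Hence

$$\Lambda(\tilde F,b)=O_P(\Lambda_1+\Lambda_2),\tag{A.5}$$

and under $H_0$

$$\|\tilde F_b'-F_b'\|=o_P(\Lambda),\qquad\|\tilde F_b''-F_b''\|=o_P(\Lambda/b).\tag{A.6}$$

The bootstrap residual vector is $\varepsilon^*-W\varepsilon^*+W\beta^0+\gamma$, with $\gamma=(W-W^2)\varepsilon$. The entries of $W-W^2$ are $O(s^2)$, and its absolute row and column sums are bounded. Therefore $\Gamma=O_P(1)$.

Next, by (b),

$$\frac1N\sum_i\gamma_i=\frac1N\sum_j(1-d_j-w_{jj})(W\varepsilon)_j=o_P(n^{-1/2}).$$

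For any matrix $S$ we have

$$\operatorname{Var}(|S\varepsilon|^2)\le C\|S\|_{\rm op}^2\operatorname{tr}(S^\top S).\tag{A.7}$$

Together with (c), this gives $N^{-1}\sum\gamma_i^2=(\kappa-1)a_k\sigma^2s^2+o_P(s^2)$.

Now apply Lemma A.2 conditionally on the data with $G=\tilde F$, which is permitted by (A.4). Theorem 3.1 follows from (A.3), (A.5) and (A.6). □

### A.3 Auxiliary results

Put $S_n=\sqrt n\|Z_1-Z_2\|/\Lambda$ and $S_n^*=\sqrt n\|Z_1^*-Z_2^*\|/\Lambda$. The underlying processes need not converge. Subsequential limits of their norms will be enough.

**Proposition A.3** *Assume $H_0$ and $b/s\to\infty$. Every subsequence has a further subsequence, and a random variable $S$ with continuous distribution function, such that $S_n\to S$ in distribution and, conditionally on the data, $S_n^*\to S$ in distribution in probability.*

**Proof.** Let $q_n=F^{-1}$ be the quantile function. By Helly's theorem and A2.2, we may assume that $q_n\to q$ in $L^2(0,1)$.

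*The original statistic.* Write $\varepsilon_{ki}=q_n(U_{ki})$ with independent uniform variables $U_{ki}$. Let $\mathbb U_n$ be $\sqrt n$ times the difference of their empirical distribution functions in the two samples. Let $\xi_n$ be $\sqrt n$ times the difference of the two error means. Then $(\mathbb U_n,\xi_n)$ converges weakly to

$$\mathbb X=(p_1p_2)^{-1/2}\Big(\mathbb B,\int q\,d\mathbb B\Big),$$

where $\mathbb B$ is a Brownian bridge. Moreover $S_n=\Pi_n(\mathbb U_n,\xi_n)$, where

$$\Pi_n(x,\xi)=\Lambda^{-1}\sup_y\Big|\int x(F(y-bu))\ell(u)\,du+F_b'(y)\xi\Big|.$$

The $\Pi_n$ are seminorms bounded by $C(\|x\|+|\xi|)$. Along a subsequence they converge pointwise on the separable space $C[0,1]\times\mathbb R$ to a continuous seminorm $\Pi$. The extended continuous mapping theorem (van der Vaart and Wellner 1996, Theorem 1.11.1) gives $S_n\to S=\Pi(\mathbb X)$.

*The bootstrap statistic.* Let $\mathbb F_n$ be the empirical distribution function of all $n$ true errors, and take new uniform variables $U_{ki}^*$. Choose the observation whose error has rank $\lceil nU_{ki}^*\rceil$, breaking ties by index. Let $\varepsilon^*_{ki}$ be its centered residual, and let $\varepsilon_{ki}^\circ=\mathbb F_n^{-1}(U^*_{ki})$ be its error. Writing $E^*$ for conditional expectation, (A.4) gives $E^*(\varepsilon^*_{ki}-\varepsilon^\circ_{ki})^2=O_P(s^2)$.

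Apply (A.2) to

$$\mu=n_k^{-1}\sum_i(\delta_{\varepsilon^*_{ki}}-\delta_{\varepsilon_{ki}^\circ})-(\tilde F-\mathbb F_n).$$

It shows that the smoothed centered empirical distribution functions of the $\varepsilon^*_{ki}$ and the $\varepsilon^\circ_{ki}$ differ by $O_P(n^{-1/2}s/b)$. Hence

$$\sqrt n(Z_1^*-Z_2^*)(y)=\int\mathbb U_n^*(\mathbb F_n(y-bu))\ell(u)\,du+\tilde F_b'(y)\xi_n^*+o_P(1),$$

where $\mathbb U_n^*$ and $\xi_n^*$ are formed from the $U^*_{ki}$ and the $\varepsilon^*_{ki}$.

Since $\|\mathbb F_n-F\|=o_P(1)$ and $\mathbb U_n^*$ is asymptotically equicontinuous, we may replace $\mathbb F_n$ by $F$. By (A.6) we may replace $\tilde F_b'$ by $F_b'$, at a cost of $o_P(\Lambda)$. Further, $\mathbb F_n^{-1}\to q$ in $L^2$ in probability. So $\xi_n^*$ differs by $o_P(1)$ from the variable $\xi_n^\circ$ formed from the $q(U_{ki}^*)$.

Thus $S_n^*=\Pi_n(\mathbb U_n^*,\xi_n^\circ)+o_P(1)$. The pair $(\mathbb U_n^*,\xi_n^\circ)$ is independent of the data and converges weakly to $\mathbb X$.

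*Continuity of the limit law.* Gaussian measures are log-concave (Borell 1974), and the support of $\mathbb X$ contains zero. So $t\mapsto\log P(S\le t)$ is finite and concave, hence continuous, on $(0,\infty)$.

It remains to exclude an atom at zero. Let $U$ be uniform. It suffices to find points $y_n$ such that

$$\Lambda^{-2}\operatorname{Var}\big\{L((y_n-q_n(U))/b)+F_b'(y_n)q(U)\big\}$$

stays bounded away from zero. Indeed, $\Pi_n(\mathbb X)$ then dominates the modulus of a normal variable with variance bounded below, and so $P(S<t)\le Ct$.

Passing to a subsequence, either $\Lambda\to\infty$ or $\Lambda$ is bounded. In the first case, (A.1) provides $y_n$ with $F_b'(y_n)\ge c\Lambda$. This suffices, because $0\le L\le1$ and $\operatorname{Var}q(U)\ge1/M$.

In the second case, the $F_b$ are uniformly Lipschitz and converge weakly to the law of $q(U)$. That law therefore has no atoms. Let $y_n=y$ be a median of it, and assume that $F_b'(y)\to c$. The variable in braces converges in $L^2$ to $I\{q(U)\le y\}+c\,q(U)$, which is not constant. □

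For small $b$ we describe the unsmoothed functions directly. Let $\mathcal N$ be an independent standard normal variable. Let $H_k$ be the law of $\sigma(a_k/f_{X_k}(X_{k1}))^{1/2}\mathcal N$, and put $H=p_1H_1+p_2H_2$. The law $H_k$ has a bounded density and variance $\sigma^2a_k$. We write $P^{[t]}$ for the image of a law $P$ under multiplication by $t$.

**Proposition A.4** *Assume $H_0$ with $F$ fixed. Let $\nu=1$ if $F$ has a bounded density, and $\nu=0$ otherwise. Then*

$$\|\hat F_k-F*H_k^{[s]}\|=o_P(s^\nu),\qquad\big\|\hat F_k^*-F*H^{[s]}*J_n*H_k^{[\sqrt\kappa s]}\big\|=o_P(s^\nu).$$

*Here $J_n=\delta_0$ for the classical bootstrap. If $\hat m_k$ is omitted from (3.1), the statement holds with $\kappa$ replaced by one.*

**Proof.** Fix $\eta>0$. Use Lemma A.2 with bandwidth $\eta s$ and a smooth density $\psi$ supported in $[-1,1]$.

For the original sample, $\Lambda(F,\eta s)=O(s^{\nu-1})$. Hence $Z$ and $R$ are $O_P(s^{\nu-1}n^{-1/2})=o_P(s^\nu)$. Moreover $B=G_{\eta s}*P_n^{[s]}$, where $G=F$ and $P_n$ is the average of the laws of $-\Delta_i/s$.

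We have $\sum_jE|w_{ij}e_j/s|^3=O(s)$. By Lyapunov's argument and (c), the characteristic function of $P_n$ is

$$N^{-1}\sum_i\exp(-t^2\sigma^2A_i/2)+o(1).$$

So $P_n\to H_k$ weakly. Second moments are bounded, so the convergence also holds in the Wasserstein distance of order one. As $G_{\eta s}$ has Lipschitz constant $O(s^{\nu-1})$, we obtain $B=G_{\eta s}*H_k^{[s]}+o(s^\nu)$.

Now $\hat F_k(y)$ lies between the values of its smoothed version at $y-\eta s$ and $y+\eta s$. Also, $F*H_k^{[s]}$ has Lipschitz constant at most $Cs^{\nu-1}$, with $C$ independent of $\eta$. Therefore

$$\|\hat F_k-F*H_k^{[s]}\|\le C\eta s^\nu+o_P(s^\nu).$$

Letting $\eta\to0$ proves the first claim.

Centering shifts the residuals by $O_P(n^{-1/2})=o_P(s)$. Hence $\|\tilde F-F*H^{[s]}\|=o_P(s^\nu)$. The resampling law $G=\tilde F*J_n$ thus satisfies $\Lambda(G,\eta s)=O_P(s^{\nu-1})$. Its variance is $\sigma^2+o_P(1)$ and its fifth moment is $O_P(1)$.

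We repeat the argument conditionally on the data. Now $P_n$ is the average of the conditional laws of $(\gamma_i-\Delta_i)/s$, where $\gamma=(W-W^2)\varepsilon$. Its second moment is $O_P(1)$, and its characteristic function is

$$N^{-1}\sum_i\exp(\mathrm it\gamma_i/s-t^2\sigma^2A_i/2)+o_P(1).$$

Changing one error by $x$ changes this average by at most $C|tx|/(Ns)$. By the Efron–Stein inequality, its variance is $O(1/(Ns^2))=O(h)$. By Lyapunov's argument and (c), its expectation is $N^{-1}\sum_i\exp(-t^2\kappa\sigma^2A_i/2)+o(1)$.

Hence $P_n\to H_k^{[\sqrt\kappa]}$ in probability, and the rest is unchanged. If $\hat m_k$ is omitted, then $\beta=\gamma=0$. □

### A.4 Proofs of Theorem 3.2 and Corollary 3.3

We use an elementary fact. If $\chi$ is continuous and vanishes at infinity, and $\mu$ is a finite signed measure, then

$$\lim_{t\downarrow0}\,\sup_y\Big|\int\chi\Big(\frac{y-x}t\Big)\mu(dx)\Big|=\|\chi\|\max_x|\mu(\{x\})|.\tag{A.8}$$

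To see this, approximate $\chi$ uniformly by compactly supported functions. Then split $\mu$ into finitely many atoms, a part of small total variation and an atomless part.

**Part (i).** Take any sequence of laws in $\mathcal F_M$. Since $s^2/b=o(n^{-1/2})$, Theorems 2.1 and 3.1 and (A.1) give

$$\sqrt nT/\Lambda=S_n+o_P(1),\qquad\sqrt nT^*/\Lambda=S_n^*+o_P(1).$$

Pass to a subsequence as in Proposition A.3. For small $\delta>0$, choose $x_\pm$ with $P(S\le x_\pm)=1-\alpha\pm\delta$. With probability tending to one, the rescaled critical value lies in $[x_-,x_+]$. So all limit points of $\pi_n$ lie within $\delta$ of $\alpha$.

**Part (ii).** If $F$ has an atom, then $\Lambda=O(1/b)$, and $b^2\|F_b''\|$ has a positive limit by (A.8). If $F$ has a density jump, then $\Lambda$ is bounded, and

$$b\|F_b''\|=\sup_y\Big|\int\ell\Big(\frac{y-x}b\Big)df(x)\Big|$$

has a positive limit. In both cases

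$$t_n=\tfrac12|a_1-a_2|\sigma^2s^2\|F_b''\|\ge c\Lambda s^2/b\gg\Lambda n^{-1/2}.$$

Theorems 2.1 and 3.1 give $T/t_n\to1$ and $T^*/t_n\to\kappa>1$ in probability. Hence $\pi_n(F)\to0$.

**Part (iii).** Let $D=H_1-H_2$ be the difference of the distribution functions, and put

$$D^*(z)=\int D\big((z-x)/\sqrt\kappa\big)\,H(dx).$$

Both functions are continuous and vanish at infinity. Also $D\ne0$, because $a_1\ne a_2$. Since $H$ has full support and $|D^*|$ attains its maximum,

$$\|D^*\|<\|D\|.\tag{A.9}$$

Suppose that the largest atom of $F$ has mass $p>0$. For later use we allow $b/s\to\lambda\in[0,\infty)$, with $\ell_0=\delta_0$. Convolution with $\ell_b$ or $J_n$ does not increase the supremum norm. So Proposition A.4 and (A.8) give

$$T=p\|D*\ell_\lambda\|+o_P(1),\qquad T^*\le p\|D^*\|+o_P(1).\tag{A.10}$$

For $\lambda=0$, (A.9) yields $\pi_n(F)\to1$.

Now let $F$ have a density jump, and let $p$ be the size of the largest jump. Let $\mathcal D$ and $\mathcal D^*$ be the primitives of $D$ and $D^*$ that vanish at $-\infty$. They also vanish at $+\infty$, because all the laws involved are centered. Integration by parts gives

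$$\int D\Big(\frac{y-x}s\Big)f(x)\,dx=s\int\mathcal D\Big(\frac{y-x}s\Big)df(x),$$

and likewise for $D^*$. As before, we obtain

$$T/s=p\|\mathcal D\|+o_P(1),\qquad T^*/s\le p\|\mathcal D^*\|+o_P(1).$$

For uniform designs, $H_k$ is normal. The primitive of $\Phi(z/\tau_1)-\Phi(z/\tau_2)$ is $\int_{\tau_2}^{\tau_1}\Phi'(z/\tau)\,d\tau$, whose modulus is largest at $z=0$. Thus $\|\mathcal D^*\|$ and $\|\mathcal D\|$ are $\sigma/\sqrt{2\pi}$ times the left and right sides of (3.2). Again $\pi_n(F)\to1$. □

**Proof of Corollary 3.3.** Sufficiency is part (i). For necessity, pass to a subsequence along which $\sqrt n\,hb\to c<\infty$ and $b/s\to\lambda\in[0,\infty]$. Let $F$ put mass $1/2$ on each of $\pm\sigma$. There are three cases.

*Case $\lambda<\infty$.* The norms $\|D\|$ and $\|D^*\|$ do not depend on $\sigma$. By scaling and uniform continuity, $\|D*\ell_\lambda\|\to\|D\|$ as $\sigma\to\infty$. For large $\sigma$, (A.9) and (A.10) give $\pi_n(F)\to1$.

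*Case $\lambda=\infty$, $c=0$.* Part (ii) applies.

*Case $c>0$.* Here $b\Lambda\to1/2$, $b\|F_b'\|\to\|\ell\|/2$ and $b^2\|F_b''\|\to\|\ell'\|/2$. With $d=|a_1-a_2|\,\|\ell'\|/(2c)$, Theorems 2.1 and 3.1 give

$$|\sqrt nT/\Lambda-d\sigma^2|\le S_n+o_P(1),\qquad|\sqrt nT^*/\Lambda-\kappa d\sigma^2|\le S_n^*+o_P(1).$$

Since $\Lambda\to\infty$, only the linear part of (2.1) contributes to $S_n$. So the limit in Proposition A.3 is $\sigma S_0$, where $S_0=\|\ell\|\,|\mathcal N|/\sqrt{p_1p_2}$.

Choose $x$ with $P(S_0\ge x)<\min(\alpha/2,1-\alpha)$, and then $\sigma$ with $(\kappa-1)d\sigma>2x$. With probability tending to one, the rescaled critical value is at least $\kappa d\sigma^2-x\sigma$, which exceeds $d\sigma^2+x\sigma$. Hence $\limsup\pi_n(F)\le\alpha/2$ along the subsequence. □

### A.5 Proof of Theorem 4.1

**Part (i).** Write $G=F_k$, and drop the index $k$. We have $\operatorname{tr}\{(I-W)^\top(I-W)\}=N(1+O(s^2))$. Together with (A.7) and (d), this gives $\hat\sigma^2-\sigma^2=O_P(n^{-1/2})$.

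The truncation in $b_i$ is therefore inactive with probability tending to one. Since $|\partial_\theta\Phi(x/\sqrt\theta)|\le C/\theta$, replacing $\hat\sigma^2$ by $\sigma^2$ changes $\check F$ by $O_P(n^{-1/2}s^2/b^2)=o_P(n^{-1/2})$.

Put $\tau^2=C_0M^{2/5}s^2$, so that $\tau^2\ge\sigma^2v_i$ for all $i$. Put $b_\circ^2=b^2-\tau^2$. Let the $\gamma_i$ be centered normal variables with variances $\tau^2-\sigma^2v_i$, independent of the data. Then

$$\Phi\Big(\frac{y-\hat\varepsilon_i}{(b^2-\sigma^2v_i)^{1/2}}\Big)=E_\gamma\,\Phi\Big(\frac{y-\hat\varepsilon_i-\gamma_i}{b_\circ}\Big).$$

Apply Lemma A.2 with bandwidth $b_\circ$ for fixed $\gamma$, and average over $\gamma$. As $E\Gamma\le C$, the remainder is $o_P(\Lambda n^{-1/2})$.

In the term $B$, replace the summands of $\Delta_i$ one at a time by normal variables with the same variances. This is Lindeberg's method, and the total error is at most

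$$C\|G_{b_\circ}'''\|\max_i\sum_jw_{ij}^3\le C\Lambda s^4/b^2=o(\Lambda n^{-1/2}).$$

After the replacement, $\Delta_i-\gamma_i$ is normal with variance $\tau^2$ for every $i$. The averaged term $B$ is then exactly $G_b$.

It remains to replace $b_\circ$ by $b$ in $Z$. For the linear part, $\|G_{b_\circ}'-G_b'\|\le C\Lambda\tau^2/b^2=o(\Lambda)$. For the empirical part, the argument for (A.2) bounds the expected change by

$$N^{-1/2}\int\big(e^{-b_\circ^2t^2/2}-e^{-b^2t^2/2}\big)\frac{dt}{|t|}=2N^{-1/2}\log(b/b_\circ)=o(n^{-1/2}).$$

This proves (i).

**Parts (ii) and (iii).** The proof of (i) is uniform over all centered laws with bounded fifth moment. By (A.4), it applies conditionally to the resample, whose regression function is zero. With (A.5) we obtain

$$\check T^*=\|Z_1^*-Z_2^*\|+o_P\big((\Lambda_1+\Lambda_2)n^{-1/2}\big).$$

Part (ii) now follows from Proposition A.3, exactly as in Theorem 3.2(i).

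In general, $\check T^*$ and $\check T-\|F_{1,b}-F_{2,b}\|$ are both $O_P((\Lambda_1+\Lambda_2)n^{-1/2})$. This gives (iii). Fixed alternatives are covered, because $\Lambda_k\le1+1/b=o(\sqrt n)$ and $\liminf\|F_{1,b}-F_{2,b}\|>0$.

**The converse.** Pass to a subsequence with $b/s\to\lambda<\infty$, and let $F$ put mass $1/2$ on each of $\pm\sigma$. Recall that $v_{ki}\ge s^2/C_0$. For large $\sigma$, with probability tending to one, all $b_{ki}$ equal $b/2$, both for the data and for the resample.

Hence (A.9) and (A.10) apply, with $\lambda/2$ in place of $\lambda$ and one in place of $\kappa$. As in the first case of the proof of Corollary 3.3, the rejection probability tends to one along the subsequence if $\sigma$ is large enough. □
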